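# Learning Products of Rotations in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online Gradient Descent learns a rotation of $\mathbb R^N$ with regret $O(\sqrt{NT})$ in $T$ trials. We ask what a polynomial-time learner gains when it competes only with tensor products of rotations and sees each instance before predicting. Let $L$ be the loss of the best product. For two factors, of dimensions $m$ and $n$, we obtain regret $O(\sqrt{(m+n)L}+m+n)$ while predicting with a pair of rotations. The resulting worst-case rate is optimal, although finding the best pair in hindsight is NP-hard. For any number of factors, each of dimension at most $n$, we obtain regret $O(\sqrt{DL\ln N}+D\ln N)$, where $D=\max\{n,\sqrt N\}$. Here the learner predicts with a rotation of the whole space, which need not be a product. For a fixed number $k\ge3$ of factors of dimension $n$, the exponent in $D=n^{k/2}$ is optimal for polynomial time under the random $k$-XOR hypothesis.

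## 1 Description of the Problem

Let $H=\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_k}$, where $k\ge2$ and all $n_i\ge2$, and let $N=\dim H$. In trial $t$ the learner sees a unit vector $x_t\in H$ and predicts a random unit vector $\hat y_t$ with mean $p_t$. It then sees a unit vector $y_t$, which may not depend on the current random draw. Its expected loss is
$$\mathbf E\,\tfrac12\|\hat y_t-y_t\|^2=1-\langle p_t,y_t\rangle .$$
The comparators predict $Ux_t$, where $U=U_1\otimes\cdots\otimes U_k$. The regret is the learner's total expected loss minus the loss $L\le2T$ of the best comparator.

For $k=2$ the instances are matrices and the comparators are the maps $x\mapsto U_1xU_2^\top$. The problem also covers a single rotation acting on covariance matrices or higher moment tensors, as when a point cloud is rotated and the points carry no labels.

Hazan, Kale and Warmuth [HKW10a, HKW10b] proved that the optimal regret for one rotation of $\mathbb R^n$ is $\Theta(\sqrt{nT})$. They asked whether $T$ can be replaced by $L$, and for one rotation such a bound is due to Nie [Nie15]. Applied to $H$, the algorithm of [HKW10b] ignores the product structure and has regret $2\sqrt{NT}$. We replace $N$ by roughly $\sqrt N$ whenever no single factor is larger than that.

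The closest earlier algorithms handle the special case where $x_t$ is a standard basis tensor and $y_t=\pm x_t$. For $k=2$ this case was solved by Hazan, Kale and Shalev-Shwartz [HKS12] up to a logarithm, which Christiano [Chr14] removed. For $k$ factors of dimension $n$, flattening the tensors turns these results into regret $O(\sqrt{n^{\lceil k/2\rceil}T})$. The exponent $k/2$ for odd $k$ is known in offline refutation and tensor completion, both for random instances [AOW15, BM16] and for arbitrary instances with random signs [AGK21, HKM23]. We reach it online, for arbitrary tensors and adversarial labels.

All matrix norms without a subscript are Frobenius norms. *Polynomial time* means $(Nt)^{O(1)}$ arithmetic operations in trial $t$. The proofs treat convex programs as solved exactly, and we discuss accuracy afterwards.

## 2 Loss Bounds via Unconstrained Prediction

A *predictor* sees $x_t$, outputs an arbitrary vector $z_t\in H$, and then receives a vector $r_t$ with $\|r_t\|\le2$. We write $q_t=\|r_t\|^2$ throughout. The predictor has *cost* $B\ge1$ if, when run with any parameter $\varepsilon\in(0,\frac14]$, it guarantees
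$$\sum_{t=1}^T\langle r_t,\,Ux_t-z_t\rangle\;\le\;\frac B\varepsilon+\varepsilon\sum_{t=1}^Tq_t \tag{1}$$
for all sequences, all $T$ and all comparators $U$. The next lemma is a variant of the constraint-removal reduction of Cutkosky and Orabona [CO18].

**Lemma 1** *Let $\mathcal K_t$ be a closed convex subset of the unit ball that contains $Ux_t$ for every comparator $U$. A predictor of cost $B$, together with one projection onto $\mathcal K_t$ per trial, yields mean predictions $p_t\in\mathcal K_t$ with regret $O(\sqrt{BL}+B)$. Neither $L$ nor $T$ needs to be known.*

**Proof:** Fix $\varepsilon$ and drop the index $t$. Let $p$ be the projection of $z/(1-2\varepsilon)$ onto $\mathcal K$. Let $h$ be the projection of $(z-(1-2\varepsilon)p)/(2\varepsilon)$ onto the unit ball. Give the predictor $r=y-h$. For $c\in\mathcal K$, the optimality conditions of the two projections give
$$\langle h,c-p\rangle\le0,\qquad \langle r,\,z-(1-2\varepsilon)p-2\varepsilon h\rangle\le0 .$$
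Also $\|r\|^2+2\langle h,r\rangle=1-\|h\|^2\le2(1-\langle h,p\rangle)$. Therefore
$$\begin{aligned}\langle r,c-z\rangle-\varepsilon\|r\|^2&\ge\langle y-h,\,c-(1-2\varepsilon)p\rangle-2\varepsilon(1-\langle h,p\rangle)\\&\ge(1-2\varepsilon)(1-\langle y,p\rangle)-(1-\langle y,c\rangle).\end{aligned}$$
By (1), a run in which the learner has expected loss $\hat L$ has regret at most $B/\varepsilon+2\varepsilon\hat L$.

Now work in epochs $j=2,3,\dots$. Epoch $j$ restarts the predictor with $\varepsilon=2^{-j}$, and ends when the learner's expected loss in it reaches $4^jB$. Its regret is at most $4\cdot2^jB$. Summing over epochs, the total expected loss satisfies $\hat L-L\le16\sqrt{B\hat L}+32B$. Solving for $\hat L$ proves the lemma. ■

## 3 Optimal Regret for Two Rotations via the Log-Determinant

In this section the instances are $m\times n$ matrices and the comparators are $x\mapsto UxV^\top$. We apply Christiano's regularizer [Chr14] to a relaxation of the kind used for the noncommutative Grothendieck problem [NRV13].

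Write a positive semidefinite matrix of order $m^2+n^2$ as $W=\sum_j(u_j,v_j)(u_j,v_j)^\top$, and reshape $u_j,v_j$ into square matrices $U_j,V_j$. Let $\mathcal W$ be the set of such $W$ that satisfy
$$\sum_jU_j^\top U_j=I,\qquad\sum_jV_jV_j^\top=I,$$
and put $W[x]=\sum_jU_jxV_j^\top$. All three sums are linear in $W$. Every pair of orthogonal matrices gives an element of $\mathcal W$. The predictor outputs $z_t=W_t[x_t]$, where $W_t$ maximizes
$$F_{t-1}(W)=\frac2\varepsilon\ln\det(I+W)+\sum_{\tau<t}\langle r_\tau,W[x_\tau]\rangle\qquad\text{over }\mathcal W.$$

**Lemma 2** *This predictor has cost $2(m+n)$.*

**Proof:** Define $G$ by $u^\top Gv=\langle r_t,Ux_tV^\top\rangle$, and drop the index $t$. For $W\in\mathcal W$, let $M=I+W$, with diagonal blocks $M_{11},M_{22}$. Then
$$\operatorname{tr}(M_{11}GM_{22}G^\top)=\|G\|^2+\sum_j\|r^\top U_jx\|^2+\sum_j\|rV_jx^\top\|^2+\sum_{j,l}\langle rV_l,U_jx\rangle^2 .$$
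We have $\|G\|^2=q$, $\sum_j\|U_jx\|^2=1$ and $\sum_l\|rV_l\|^2=q$. Hence each of the four terms is at most $q$. By Cauchy–Schwarz, every symmetric matrix $E$ with upper right block $E_{12}$ satisfies
$$\langle G,E_{12}\rangle^2\le4q\,\operatorname{tr}(M^{-1}EM^{-1}E).$$
The last trace is the second derivative of $-\ln\det(I+W)$ in direction $E$.

Fix $W\in\mathcal W$ and let $\delta=\langle r_t,W[x_t]-z_t\rangle$. Integrating along the segment from the maximizer $W_t$ to $W$ gives, for $q_t>0$,
$$F_t(W)\le F_{t-1}(W_t)-\frac{\delta^2}{4\varepsilon q_t}+\delta+\langle r_t,z_t\rangle\le\max F_{t-1}+\varepsilon q_t+\langle r_t,z_t\rangle .$$
The outer inequality is trivial when $q_t=0$. Sum over $t$ and use $0\le\ln\det(I+W)\le\operatorname{tr}W=m+n$. ■

Rounding $W_t$ to one random pair of rotations that serves for all instances would lose a constant fraction of the gain. As in [HKW10b], we avoid this by choosing the rotations after seeing $x_t$.

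**Theorem 3** *There is a polynomial-time learner that, after seeing $x_t$, draws $U_t\in SO(m)$ and $V_t\in SO(n)$ and predicts $U_tx_tV_t^\top$, and whose regret against the best pair of rotations is*
$$O\big(\sqrt{(m+n)L}+m+n\big).$$
*For $T\ge m+n$, every learner has regret $\Omega(\sqrt{(m+n)T})$ on some sequence.*

**Proof:** Apply Lemmas 1 and 2 with $\mathcal K_t=\operatorname{conv}\{Ux_tV^\top:U\in SO(m),\,V\in SO(n)\}$.

A linear function $\langle a,\cdot\rangle$ is maximized on $\mathcal K_t$ by aligning the singular vectors of $a$ and $x_t$. If $m\ne n$, the maximum is the sum of the products of their ordered singular values, by von Neumann's trace inequality. The spare dimension is used to fix the determinants. If $m=n$, the last product is multiplied by the sign of $\det(ax_t)$ [MT93].

The Frank–Wolfe method [Jag13] therefore finds $p_t$ as an explicit convex combination of matrices $Ux_tV^\top$, and the learner samples from this combination. In polynomial time, the optimality condition used in Lemma 1 holds up to any inverse polynomial error. The same accuracy suffices for $W_t$. These errors enter the regret additively, and their total can be made at most 1.

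For the lower bound, assume $m\ge n$. Let $x_t$ cycle through $e_ie_1^\top$ for $i<m$, and let $y_t=\pm x_t$ with independent fair signs. The learner's gain $\sum_t\langle p_t,y_t\rangle$ has mean zero. Take $V=I$, and let $U$ be diagonal with the majority sign in each position $i<m$ and with determinant one. This pair has expected gain $\Omega(\sqrt{mT})$. ■

Seeing $x_t$ first is essential. Computing $\max_{a,b\in\{\pm1\}^n}a^\top Mb$ is NP-hard for matrices $M$ with entries in $\{0,\pm1\}$ [AN06]. Present independent random nonzero entries as $x_t=e_ie_j^\top$ and $y_t=M_{ij}x_t$, with one spare coordinate to fix determinants. A pair chosen before $x_t$ has expected gain at most the normalized maximum. If such a learner had regret $n^{O(1)}\sqrt T$, its average gain over polynomially many trials would reveal that maximum. So it cannot run in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

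## 4 Three Rotations via Ridge Regression and Entropy

Now let $k=3$ and $N\ge4$, where we allow factors of dimension one.

If $U_2$ and $U_3$ were known, we could estimate $U_1$ by a regularized linear rule, and the estimate would be a polynomial in $U_2$ and $U_3$. We run this rule symbolically and learn $U_2,U_3$ through their moments. This is an online form of the Cauchy–Schwarz step in odd-order refutation [AOW15, BM16].

The difficulty is the variance of the resulting polynomial, which the adversary can influence adaptively. We show that this variance is paid for by copies of the same linear rule with fewer factors contracted. This works for instances of the following kind.

For a set $I$ of factors, reshape $x$ into a matrix with rows indexed by $I$. Let $\rho_I(x)$ be this matrix times its transpose. If $A$ acts on the factors in $I$, then $\|Ax\|^2=\operatorname{tr}(A\rho_I(x)A^\top)$. We say that $x$ is *led by factor 1*, with *witness* $\sigma$, if $\|x\|\le1$, $\operatorname{tr}\sigma\le2$, and
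$$\rho_1(x)\preceq\sigma,\qquad\rho_{12}(x)\preceq\frac{n_1}{n_3}\,\sigma\otimes I,\qquad\rho_{13}(x)\preceq\frac{n_1}{n_2}\,\sigma\otimes I. \tag{2}$$
Being led by factor 2 or 3 is defined symmetrically. The next lemma is proved in Appendix A.

**Lemma 4** *Every unit vector $x$ can be written as $x^{(1)}+x^{(2)}+x^{(3)}$, where $x^{(i)}$ is led by factor $i$. The parts and their witnesses can be computed in polynomial time.*

Until Section 4.1, assume that each $x_t$ is led by factor 1, with witness $\sigma_t$. Fix $\theta\ge4$ and put
$$\beta=\sqrt N/n_1,\qquad d=\theta^2(1+3\beta).$$
The algorithm will choose numbers $s_t\in[0,4]$. Define
$$w_t=q_t+s_t,\qquad C_t=dI+\sum_{\tau\le t}w_\tau\sigma_\tau .$$
Matrices on the first factor are extended by the identity to other factors when needed. We write $\|A\|_C^2=\operatorname{tr}(ACA^\top)$.

Treat the entries of $U_2,U_3$ as variables. For $J\subseteq\{2,3\}$, let $U_J=\bigotimes_{j\in J}U_j$. Define the matrix $Q_t^J$ on the factors outside $J$ by
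$$\langle Q_t^J,A\rangle=\langle r_t,(A\otimes U_J)x_t\rangle\qquad\text{for all }A,$$
and put
$$S_t^J=\sum_{\tau\le t}Q_\tau^J,\qquad A_t^J=S_{t-1}^JC_{t-1}^{-1},\qquad g_t^J=\langle Q_t^J,A_t^J\rangle,\qquad v_t^J=\|A_t^J\|_{\sigma_t}^2 .$$
The matrix $A_t^J$ is linear in each $U_j$ with $j\in J$. Substituting a matrix unit $E_{ab}$ for $U_j$ gives the $(a,b)$ block, in factor $j$, of $A_t^{J\setminus\{j\}}$.

We abbreviate the four sets as $\emptyset,2,3,23$. With weights $\beta_{23}=1$ and $\beta_\emptyset=\beta_2=\beta_3=\beta$, let
$$g_t=\sum_J\beta_Jg_t^J,\qquad b_t=\frac\beta8\big(v_t^\emptyset+v_t^2+v_t^3\big).$$
The polynomial $b_t$ is known before $r_t$ arrives. We first analyze the linear rule, using the potential of online ridge regression [AW01].

**Lemma 5** *For all orthogonal $U_2,U_3$,*
$$\tfrac12\|S_T^{23}\|^2_{C_T^{-1}}\le\sum_t(g_t-w_tb_t)+\theta^{-2}\sum_tq_t .$$

**Proof:** Let $\Gamma=C_{t-1}^{-1}-C_t^{-1}$. Since $w_t\sigma_t\preceq16I\preceq C_{t-1}$,
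$$\tfrac12w_t\,C_{t-1}^{-1}\sigma_tC_{t-1}^{-1}\preceq\Gamma\preceq C_{t-1}^{-1}\preceq I/d .$$
The matrix $Q_t^J$ is a product of reshapings of $r_t$ and $U_Jx_t$, so $\|Q_t^J\|^2\le q_t$. Using $\|S+Q\|_\Gamma^2\ge\frac12\|S\|_\Gamma^2-\|Q\|_\Gamma^2$, we get
$$\begin{aligned}\|S_t^J\|^2_{C_t^{-1}}&=\|S_t^J\|^2_{C_{t-1}^{-1}}-\|S_t^J\|_\Gamma^2\\&\le\|S_{t-1}^J\|^2_{C_{t-1}^{-1}}+2g_t^J-\tfrac14w_tv_t^J+2q_t/d .\end{aligned}$$
Multiply by $\beta_J/2$ and sum over $J$ and $t$. Then discard the terms in $v_t^{23}$ on the right and the squared norms with $J\ne23$ on the left. ■

Next we describe the relaxation. Let $u_j$ list the entries of $U_j$, and consider the three vectors
$$\phi_2=u_2,\qquad\phi_3=u_3,\qquad\phi_{23}=u_2\otimes u_3 .$$
A *moment functional* is a linear functional $\mu$ on the span of $1$ and the quadratic forms in these vectors, such that:

- $\mu[1]=1$;
- each matrix $W_J=\mu[\phi_J\phi_J^\top]$ is positive semidefinite;
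- $\mu[f\,U_j^\top U_j]=\mu[f]\,I$ for $j=2,3$, whenever $f$ is a constant or a quadratic form in the other matrix.

These functionals form a compact convex set $\mathcal M$, described by a semidefinite program of polynomial size. It contains evaluation at every orthogonal pair. It also contains the Haar average, for which each $W_J$ is a positive multiple of the identity.

The traces of $W_2,W_3,W_{23}$ are always $n_2,n_3,n_2n_3$. Normalize the three matrices to trace one. Let $\operatorname{Ent}(\mu)$ be the sum of their von Neumann entropies, and $\Delta(\mu,\mu')=\sum_J\Delta_J$ the sum of the corresponding relative entropies. Then $0\le\operatorname{Ent}\le4\ln N$.

The next lemma is the main step. It shows that the term $b_t$ gained in Lemma 5 controls the fluctuation of $g_t$.

**Lemma 6** *For all $\mu,\mu'\in\mathcal M$,*
$$\mu[g_t]-\mu'[g_t]\le6\sqrt N\,\Delta(\mu,\mu')+q_t\,(\mu+\mu')[b_t].$$

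**Proof:** Drop the index $t$. For symmetric $G$ and positive semidefinite $W,W'$,
$$\begin{aligned}\operatorname{tr}G(W-W')&=\operatorname{tr}G(\sqrt W+\sqrt{W'})(\sqrt W-\sqrt{W'})\\&\le\big(2\operatorname{tr}G^2(W+W')\big)^{1/2}\,\|\sqrt W-\sqrt{W'}\|.\end{aligned}$$
For matrices of trace one, $\|\sqrt W-\sqrt{W'}\|^2$ is at most the relative entropy. To see this, expand both quantities in the two eigenbases and use $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Symmetrizing $G$, we find that any representation $g^J=\phi_J^\top G\phi_J$ gives
$$\big(\mu[g^J]-\mu'[g^J]\big)^2\le\operatorname{tr}(W_J)\,\Delta_J\,(\mu+\mu')\big[\|G\phi_J\|^2+\|G^\top\phi_J\|^2\big]. \tag{3}$$

We also need the following fact. If the matrix units $E_{cd}$ act on one factor, then
$$\sum_{c,d}\langle r,E_{cd}\,\xi\rangle^2\le q\|\xi\|^2, \tag{4}$$
because the left side is the squared norm of a product of reshapings of $r$ and $\xi$. Inequalities between quadratic forms in $\phi_J$ remain valid after applying $\mu$.

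*The case $J=23$.* Write $A=A^{23}$, and define $G$ by
$$(u_2\otimes u_3')^\top G\,(u_2'\otimes u_3)=\big\langle r,\,(A(U_2,U_3)\otimes U_2'\otimes U_3')\,x\big\rangle .$$
The two arguments of $A$ are deliberately placed on opposite sides of $G$. The entries of $G\phi_{23}$ are $\langle r,(A(E_{ab},U_3)\otimes U_2\otimes E_{cd})x\rangle$. Using (4), the constraint on $U_2^\top U_2$, and $\rho_1(x)\preceq\sigma$, we obtain
$$\begin{aligned}\mu\big[\|G\phi_{23}\|^2\big]&\le q\sum_{a,b}\mu\big[\|(A(E_{ab},U_3)\otimes U_2\otimes I)x\|^2\big]\\&\le q\sum_{a,b}\mu\big[\|A(E_{ab},U_3)\|_\sigma^2\big]=q\,\mu[v^3].\end{aligned}$$
Symmetrically, $\mu[\|G^\top\phi_{23}\|^2]\le q\,\mu[v^2]$.

*The case $J=3$.* Write $A=A^3$, a matrix on factors 1 and 2, and define $G$ by
$$u_3'^\top Gu_3=\langle r,(A(U_3)\otimes U_3')x\rangle .$$
By (4) and the bound on $\rho_{12}$ in (2),
$$\mu\big[\|G\phi_3\|^2\big]\le q\,\mu\big[\|(A(U_3)\otimes I)x\|^2\big]\le q\,\frac{n_1}{n_3}\,\mu[v^3].$$
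By Cauchy–Schwarz, the constraint on $U_3^\top U_3$, and (2),
$$\mu\big[\|G^\top\phi_3\|^2\big]\le q\sum_{a,b}\mu\big[\|(A(E_{ab})\otimes U_3)x\|^2\big]\le q\,\frac{n_1}{n_3}\,v^\emptyset .$$

The case $J=2$ is symmetric, and $g^\emptyset$ is a constant. Since $n_2n_3=\beta^2n_1=\beta\sqrt N$, inequality (3) gives in all three cases
$$\beta_J^2\big(\mu[g^J]-\mu'[g^J]\big)^2\le8\sqrt N\,\Delta_J\;q\,(\mu+\mu')[b].$$
Hence $\mu[g]-\mu'[g]\le\big(24\sqrt N\,\Delta\cdot q\,(\mu+\mu')[b]\big)^{1/2}$. The AM–GM inequality finishes the proof. ■

The algorithm follows the leader with matrix entropy regularization [TRW05] and a second-order correction, as in [SL14]. Let
$$F_t(\mu)=6\sqrt N\operatorname{Ent}(\mu)+\sum_{\tau\le t}\mu[g_\tau-w_\tau b_\tau].$$

**Algorithm 1** Predictor for instances led by factor 1

In each trial $t$:

1. Receive $x_t$ and $\sigma_t$, and form the polynomials $A_t^J$ and $b_t$.
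2. Find a saddle point $(\mu_t,s_t)$ of
$$\max_{\mu\in\mathcal M}\ \min_{s\in[0,4]}\ F_{t-1}(\mu)-s\big(\mu[b_t]-\theta^{-2}\big).$$
3. Output $z_t=\theta\sum_J\beta_J\,\mu_t\big[(A_t^J\otimes U_J)x_t\big]$.
4. Receive $r_t$, and update $C_t$, $S_t^J$ and $F_t$.

By construction, $\langle r_t,z_t\rangle=\theta\mu_t[g_t]$.

**Theorem 7** *Suppose that every $x_t$ is led by factor 1 and that $\theta\ge4$. Then, for all orthogonal $U_1,U_2,U_3$, Algorithm 1 satisfies*
$$\sum_t\langle r_t,(U_1\otimes U_2\otimes U_3)x_t-z_t\rangle\le26\,\theta\max\{n_1,\sqrt N\}\ln N+\frac3\theta\sum_tq_t .$$

**Proof:** The Bregman divergence of $-\operatorname{Ent}$ is $\Delta$. So optimality of $\mu_t$ gives, for every $\mu\in\mathcal M$,
$$F_{t-1}(\mu)-s_t\mu[b_t]\le F_{t-1}(\mu_t)-s_t\mu_t[b_t]-6\sqrt N\,\Delta(\mu,\mu_t).$$
Adding Lemma 6 with $\mu'=\mu_t$,
$$F_t(\mu)\le F_{t-1}(\mu_t)+\mu_t[g_t]+(q_t-s_t)\,\mu_t[b_t].$$
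Since $q_t\in[0,4]$, optimality of $s_t$ shows that the last term is at most $\theta^{-2}(q_t-s_t)$. Sum over $t$, and evaluate $F_T$ at the pair $(U_2,U_3)$:
$$\sum_t(g_t-w_tb_t)\le24\sqrt N\ln N+\sum_t\mu_t[g_t]+\theta^{-2}\sum_t(q_t-s_t). \tag{5}$$
On the other hand,
$$\sum_t\langle r_t,(U_1\otimes U_2\otimes U_3)x_t\rangle=\langle S_T^{23},U_1\rangle\le\frac\theta2\|S_T^{23}\|^2_{C_T^{-1}}+\frac{\operatorname{tr}C_T}{2\theta},$$
and $\operatorname{tr}C_T\le n_1d+2\sum_t(q_t+s_t)$. Insert Lemma 5 and (5). The terms in $s_t$ cancel, which leaves the upper bound
$$\sum_t\langle r_t,z_t\rangle+24\,\theta\sqrt N\ln N+\frac\theta2\big(n_1+3\sqrt N\big)+\frac3\theta\sum_tq_t .$$
The theorem follows because $\ln N\ge1$. ■

Step 2 takes polynomial time. For fixed $s$, it is a strongly concave maximization over the three matrices $W_J$. Its data are polynomially bounded, and the Haar average is an explicit strictly feasible point. The value of $\mu[b_t]$ at the maximizer is monotone and Lipschitz in $s$, so bisection finds $s_t$. Errors in $\mu_t$ and $s_t$ enter the proof additively, because $F_t$ and $C_t$ are defined from the values of $s_t$ and $r_t$ actually used. Inverse polynomial accuracy therefore adds at most 1 to the regret.

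### 4.1 Solving the Problem for Any Number of Rotations

**Theorem 8** *Let $k\ge2$ and $n_1,\dots,n_k\ge2$ be arbitrary, and put $D=\max\{n_1,\dots,n_k,\sqrt N\}$. There is a polynomial-time learner whose regret against all products of orthogonal matrices $U_1\otimes\cdots\otimes U_k$ is*
$$O\big(\sqrt{DL\ln N}+D\ln N\big),$$
*and hence $O(\sqrt{DT\ln N})$. The constants are absolute. After seeing $x_t$, the learner predicts with a random rotation of $H$ that need not be a product.*

**Proof:** Let $j$ be the first index with $n_1\cdots n_j>\sqrt N$. Group the factors into those before $j$, the factor $j$, and those after $j$. Each group has dimension at most $D$, and every comparator is a product of three orthogonal matrices on these groups.

Split each $x_t$ by Lemma 4. Run three copies of Algorithm 1 with $\theta=9/\varepsilon$, giving $x_t^{(i)}$ to the copy in which group $i$ plays the role of factor 1. Add their outputs, and give all three the same $r_t$. By linearity and Theorem 7, this predictor has cost $702\,D\ln N$.

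Apply Lemma 1 with $\mathcal K_t$ equal to the unit ball. Predict $\hat y_t=p_t\pm\sqrt{1-\|p_t\|^2}\,e$, with a fair sign and a unit vector $e\perp p_t$. The construction in [HKW10b] supplies a rotation of $H$ that takes $x_t$ to $\hat y_t$. ■

Standard basis tensors give a consequence for binary prediction.

**Corollary 9** *Fix $k\ge2$. In each trial, an adversary presents a tuple $(i_1,\dots,i_k)\in[n]^k$ whose label in $\{\pm1\}$ must be predicted. Let $M$ be the least number of mistakes of a rule $a_{i_1}\cdots a_{i_k}$ with $a\in\{\pm1\}^n$. Some polynomial-time learner makes at most*
$$M+O\big(\sqrt{Mn^{k/2}\ln n}+n^{k/2}\ln n\big)$$
*mistakes in expectation.*

**Proof:** Let $x_t=e_{i_1}\otimes\cdots\otimes e_{i_k}$, and let $y_t$ be $x_t$ times the label. Predict a sign with mean $\langle p_t,x_t\rangle$. For the learner and for the comparator $\operatorname{diag}(a)^{\otimes k}$, the loss is twice the probability of a mistake. Apply Theorem 8. ■

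## 5 Matching Hardness via Random Parity Equations

A $k$-XOR system consists of equations $a_{i_1}\cdots a_{i_k}=\pm1$ in unknowns $a\in\{\pm1\}^n$. In a random system, all indices and signs are independent and uniform. We use the following standard conjecture, of the type introduced by Feige [Fei02]; see [AOW15, BM16].

**Random $k$-XOR hypothesis.** *Let $1<c<k/2$. No randomized polynomial-time algorithm, given $\lceil n^c\rceil$ equations, does both of the following with probability at least $2/3$: accept every system in which three quarters of the equations can be satisfied, and reject a random system.*

The reduction follows the usual route from learning to refutation [DLS13].

**Theorem 10** *Fix $k\ge3$, let all factors have dimension $n$, and assume the random $k$-XOR hypothesis. For no $c<k/2$ is there a polynomial-time learner with expected regret $O(\sqrt{n^cT})$. This holds even if the learner may predict any unit vector and competes only with $R^{\otimes k}$ for $R\in SO(n)$.*

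**Proof:** Choose $c'$ with $\max\{1,c\}<c'<k/2$. Present $T=\lceil n^{c'}\rceil$ equations to the learner in dimension $n+1$, encoded as in Corollary 9. Run it 200 times independently, and accept if its average gain $\sum_t\langle\hat y_t,y_t\rangle$ is at least $T/8$.

Suppose that $a$ satisfies three quarters of the equations. Then the rotation $R=\operatorname{diag}(a_1,\dots,a_n,\prod_ia_i)$ gains at least $T/2$. For large $n$, the learner's expected gain is at least $T/4$. The gain of one run has variance at most $T^2$, so we reject with probability at most $64/200$.

On a random system, the gain of each run is a martingale with increments bounded by 1. The average therefore has second moment at most $T$, and we accept with probability at most $64/T$. This contradicts the hypothesis. ■

## 6 A remaining question

Theorems 8 and 10 determine the polynomial-time exponent, subject to the hypothesis. In offline refutation, time $n^{O(\ell)}$ reduces the number of equations needed from about $n^{k/2}$ to about $n(n/\ell)^{k/2-1}$ [HKM23]. We do not know whether this tradeoff holds for the online learning of products of rotations for every $k$.

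## A Splitting

**Proof of Lemma 4:** Let $\Lambda_i=n_i\rho_i(x)$, acting on factor $i$. These three operators commute. The vector $x$ lies in the tensor product of the ranges of the $\rho_i(x)$, where all three are positive definite. Define
$$x^{(i)}=\Lambda_i(\Lambda_1+\Lambda_2+\Lambda_3)^{-1}x,\qquad\sigma^{(i)}=\rho_i(x)+\rho_i(x^{(i)}).$$
The parts sum to $x$ and have norm at most 1. Hence $\operatorname{tr}\sigma^{(i)}\le2$, and clearly $\rho_i(x^{(i)})\preceq\sigma^{(i)}$. By symmetry, it remains to bound $\rho_{12}(x^{(1)})$.

View $x$ as a matrix with rows indexed by factors 1 and 2, so that $x^\top x=\rho_3(x)$. Then
$$x^{(1)}=\int_0^\infty\Lambda_1e^{-s(\Lambda_1+\Lambda_2)}\,x\,e^{-s\Lambda_3}\,ds .$$
For any vector $\xi$ and any unit vector $\zeta$, Cauchy–Schwarz gives
$$\begin{aligned}(\xi^\top x^{(1)}\zeta)^2&\le\int_0^\infty\|\Lambda_1e^{-s(\Lambda_1+\Lambda_2)}\xi\|^2ds\;\int_0^\infty\zeta^\top\rho_3(x)\,e^{-2s\Lambda_3}\zeta\,ds\\&\le\frac{\xi^\top\Lambda_1\xi}{2}\cdot\frac1{2n_3},\end{aligned}$$
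where both integrals are evaluated in eigenbases. Maximizing over $\zeta$ yields
$$\rho_{12}(x^{(1)})\preceq\frac{n_1}{4n_3}\,\rho_1(x)\otimes I\preceq\frac{n_1}{n_3}\,\sigma^{(1)}\otimes I,$$
which is the required bound in (2). ■
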